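# Lower bounds for accelerated proximal algorithms with warm-started Jacobi sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the accelerated proximal gradient method over symmetric matrices when, as proposed by Fawzi and Goulbourne, each eigenvalue decomposition is computed by cyclic Jacobi sweeps started from the previous eigenvectors. We ask how little Jacobi work this method can afford, in the worst case and in exact arithmetic.

We prove three results. (a) No fixed number of sweeps per iteration guarantees convergence. For every $s$, an explicit $3\times3$ symmetric matrix completion problem with a small enough nuclear norm penalty has an initialization from which $s$ sweeps per iteration give unbounded objective values. (b) For $3\times3$ matrices, the number of sweeps per iteration needed to guarantee the accelerated bound at iteration $N$ is $\log\log N/\log(2+\sqrt5)+O(1)$. (c) Suppose the sweeps stop at nonincreasing tolerances $\epsilon_k$ that are at most a small multiple of a bound $R$ on the initial distance. Then the worst-case error at iteration $N$ is $\Theta((R+\sum_{k\le N}k\epsilon_k)^2/N^2)$ in every dimension $n\ge3$. All errors in our examples are produced by the Jacobi method itself.

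## 1 Introduction

Many convex problems over symmetric matrices take the form

$$\min_{X\in\mathbf S^n}\ H(X)=F(X)+G(X),\tag{1}$$

where $G$ is smooth and $F$ depends only on the eigenvalues of $X$. A proximal step for $F$ requires an eigenvalue decomposition. Fawzi and Goulbourne [FG21] compute it with the Jacobi method, warm-started at the eigenvectors of the previous iteration. They show that an off-diagonal residual $\epsilon_k$ causes an error of at most $\epsilon_k$ in the proximal point. With [SRB11], this gives the rate $O(1/k^2)$ for the accelerated proximal gradient method whenever $\sum k\epsilon_k<\infty$.

Their experiments suggest that much less might be enough. A single sweep per iteration is typical, and their largest matrix completion instance is run with exactly one sweep of the singular value version of the method. There are also structural reasons for optimism. A Jacobi residual is orthogonal to the new iterate, and without momentum the objective never increases, however few sweeps are made (Remark 1). One might therefore hope that these errors do not accumulate as adversarial errors do.

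**Contributions** We show that they do accumulate, already for $3\times3$ matrices and under every cyclic ordering. All results are worst-case statements in exact arithmetic.

(i) For any fixed number of sweeps, the accelerated method can diverge on a symmetric matrix completion problem with one missing pair of entries, for a small penalty and a suitable initialization (Theorem 1).

(ii) For $n=3$, we determine up to an additive constant how many sweeps per iteration guarantee the accelerated bound at iteration $N$ (Theorem 2).

(iii) For $n\ge3$ and nonincreasing tolerances that are small relative to the initial distance, the bound of [FG21, SRB11] is attained up to an absolute constant, by a problem depending on $N$ (Theorem 3). For such tolerances, the condition $\sum k\epsilon_k<\infty$ is necessary for a uniform $O(1/N^2)$ guarantee.

**Related work** Error accumulation in accelerated methods is well studied when the errors are limited only by an oracle model. See [SRB11] for upper bounds, [DGN14, LT24] for lower bounds, and [BTB20] for tight analyses of inexact proximal steps. Such lower bounds choose the errors freely. They do not apply here, because the problem and the initialization determine every Jacobi error.

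For a different inner solver, Chen and Loris [CL18] prove that a fixed number of warm-started inner iterations suffices without acceleration. Singular value thresholding with inexact Lanczos computations is analyzed in [BBPP26].

Global and quadratic convergence of the row-cyclic Jacobi method are classical [FH60, Wil62]. For some orderings with $n=4$, one sweep can make arbitrarily little progress [BH17]. Our examples do not rely on this: on $3\times3$ matrices the Jacobi method converges doubly exponentially, uniformly in the input (Lemma 2).

We borrow several tools. The trajectories in Lemma 6 follow the differential equation of Su, Boyd and Candès [SBC16] for the function $|x|$. Timing small kicks to obtain an unbounded orbit is the idea behind Fermi acceleration. In Theorem 3 we prescribe a trajectory and then interpolate a convex function, as in [THG17]. The fact that rotations push diagonal entries apart is exploited in [Mas95].

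**Organization** Section 2 defines the algorithm and recalls the upper bound. Section 3 treats a fixed number of sweeps, and Section 4 treats tolerances. The proofs are in the supplementary material.

## 2 Background

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The off-diagonal part of $A$ is $\mathrm{Off}(A)$, and $\mathrm{off}(A)=\|\mathrm{Off}(A)\|$. The Fibonacci numbers are $\mathrm{Fib}_1=\mathrm{Fib}_2=1$, $\mathrm{Fib}_3=2,\dots$

In (1), $F(X)=f(\lambda(X))$ with $f$ proper, closed, convex and permutation-invariant. The function $G$ is convex with 1-Lipschitz gradient. We assume that $H$ has a minimizer $X^*$, and set $H^*=H(X^*)$.

**Cyclic Jacobi method** Let $A=U^TYU$ with $U$ orthogonal. The rotation with pivot $(i,j)$ replaces columns $u_i,u_j$ of $U$ by $u_i\cos\theta+u_j\sin\theta$ and $u_j\cos\theta-u_i\sin\theta$, where

$$\tan2\theta=\frac{2A_{ij}}{A_{ii}-A_{jj}},\qquad|\theta|\le\pi/4,$$

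and $\theta=0$ if $A_{ij}=0$. A *sweep* visits every pair once, in a fixed order. For $n=3$, every order becomes $(1,2),(1,3),(2,3)$ after relabeling the columns of $U$, so our proofs use this one.

**The algorithm** Let $X_{-1}=X_0$ and $\beta_k=(k-2)/(k+1)$. Iteration $k\ge1$ forms

$$Z_k=X_{k-1}+\beta_k(X_{k-1}-X_{k-2}),\qquad Y_k=Z_k-\nabla G(Z_k).$$

It applies sweeps to $U_{k-1}^TY_kU_{k-1}$ to obtain $U_k$, and returns

$$X_k=U_k\,\mathrm{diag}\big(\mathrm{prox}_f(\mathrm{diag}(U_k^TY_kU_k))\big)\,U_k^T.\tag{2}$$

An *initialization* is a pair $(X_0,U_0)$ in which $U_0$ diagonalizes $Y_1$. Thus the first decomposition is exact. We consider two rules:

- *Fixed budget:* make $s$ sweeps at each iteration.
- *Tolerance:* make sweeps as long as the off-diagonal norm exceeds $\epsilon_k$.

**Upper bound** Put $E_k=U_k\mathrm{Off}(U_k^TY_kU_k)U_k^T$, so that $X_k=\mathrm{prox}_F(Y_k-E_k)$. The following is essentially [SRB11, Prop. 2].

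**Lemma 1.** *Let $\|X_0-X^*\|\le R$ and $R_k=R+\sum_{i\le k}(i+1)\|E_i\|$. Then $H(X_k)-H^*\le2R_k^2/(k+1)^2$ for $k\geq1$, and $\|Z_{k+1}-X^*\|\le R_k$ for $k\ge0$.*

**Remark 1.** *Without momentum, $H(X_k)$ is nonincreasing under both rules.* To see this, let $\Phi(X)=F(X)+\frac12\|X-Y_k\|^2$. Its minimum over matrices that are diagonal in the basis $U$ equals

$$\tfrac12\|Y_k\|^2-(f+\tfrac12\|\cdot\|^2)^*(\mathrm{diag}(U^TY_kU)).$$

The conjugate is convex and permutation-invariant. A rotation moves two diagonal entries apart and preserves their sum, so it cannot increase this minimum. Hence $\Phi(X_k)\le\Phi(X_{k-1})$, and the descent lemma gives the claim.

## 3 A fixed number of sweeps

Consider the symmetric matrix completion problem

$$\min_{X\in\mathbf S^3}\ \gamma\|X\|_*+\frac12\sum_{(i,j)\text{ observed}}(X_{ij}-M_{ij})^2,\qquad M=\begin{bmatrix}0&\sqrt2&0\\ \sqrt2&\alpha&?\\0&?&-\alpha\end{bmatrix}.\tag{3}$$

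**Theorem 1.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. Fix a cyclic ordering and $s\ge1$. Let $m=\mathrm{Fib}_{3s}$ and $0<\gamma\le\alpha^{4m}$. Then (3) has an initialization with $\|X_0-X^*\|\le\gamma^{-20}$ for which algorithm (2), with $s$ sweeps per iteration, satisfies:*

*(i) $H(X_k)-H^*\ge\gamma$ for every $k\ge1$; and*

*(ii) $\limsup_{k\to\infty}(H(X_k)-H^*)/k>0$.*

The mechanism is as follows. The estimate of the missing entry oscillates around zero, and the eigenvectors of $Y_k$ hardly move unless an iterate lands near zero. Such a landing causes two Jacobi errors, one on arrival and one on departure. At a particular landing point, the first error increases the speed and the second vanishes. We choose $X_0$ so that a suitable landing occurs at every passage.

The example is quantitatively sharp. Let $s(N)$ be the least budget that guarantees

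$$H(X_N)-H^*\le\frac{8\|X_0-X^*\|^2}{(N+1)^2}$$

for all problems (1) with $n=3$ and all initializations.

**Theorem 2.** *For every cyclic ordering, as $N\to\infty$,*

$$s(N)=\frac{\log\log N}{\log(2+\sqrt5)}+O(1).$$

We make three comments.

- Asking only for an error $O(\|X_0-X^*\|^2N^{-a})$, with $0<a\le2$ fixed, saves a bounded number of sweeps. The proof is the same.
- The lower bounds extend to all $n\ge3$ by padding (3) with observed zeros. The upper bound is proved only for $n=3$.
- The initializations in Theorem 1 are special, and we do not claim that they have positive measure. The theorem rules out a convergence guarantee. It does not predict failure on random instances such as those of [FG21].

## 4 Sweeps stopped at a tolerance

Under the tolerance rule, Lemma 1 bounds the error by $8(R+\sum_{k\le N}k\epsilon_k)^2/N^2$. Only the constant can be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $n\ge3$ and a cyclic ordering. Let $F$ be the indicator function of the positive semidefinite cone, or $\gamma\|\cdot\|_*$ with $\gamma\ge0$. Let $N\ge3$ and $cR\ge\epsilon_1\ge\dots\ge\epsilon_N>0$. Then there are a convex $G$ with 1-Lipschitz gradient and an initialization with $\|X_0-X^*\|\le R$ for which algorithm (2), with the tolerance rule, satisfies*

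$$H(X_N)-H^*\ge\frac{c}{N^2}\Big(R+\sum_{k=1}^Nk\epsilon_k\Big)^2.$$

The proof uses a nearly double eigenvalue. A tiny perturbation then controls a large rotation in the middle of a sweep, and with it the size and direction of the residual.

**Implications** Fix a positive nonincreasing sequence $(\epsilon_k)$ and $R\ge\epsilon_1/c$. The worst-case error at iteration $N$ is $O(1/N^2)$ if and only if $\sum k\epsilon_k<\infty$. In particular:

| Tolerance $\epsilon_k$ | Worst-case error at iteration $N$ |
|---|---|
| $k^{-a}$, $a>2$ | $\Theta(N^{-2})$ |
| $k^{-2}$ | $\Theta(N^{-2}\log^2N)$ |
| $k^{-a}$, $0\le a<2$ | $\Theta(N^{2-2a})$ |

In Theorem 3 the function $G$ depends on $N$, and $\|X^*\|$ is large. The result concerns absolute tolerances, as in the theory of [FG21]. It does not cover the tolerances proportional to $\|Y_k\|$ used in their experiments.

---

# Supplementary material

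We will use the weights $\pi_k=(k-1)k(k+1)$, which satisfy

$$\pi_k\beta_k=\pi_{k-1},\qquad\sum_{i=1}^k\pi_i=\pi_k\,\frac{k+2}4.\tag{4}$$

## A The Jacobi method on $3\times3$ matrices

Number the rotations $j=1,2,\dots$ and orient the pivots as $(2,1),(1,3),(3,2)$. The orientation affects only the sign of the angle $\theta_j$. Just before rotation $j$, let $p_j$ be the pivot entry, $q_j$ the entry in the next pivot position, and $\sqrt2\,\omega_j$ the off-diagonal norm. For $j\ge2$ the remaining off-diagonal entry is zero, so

$$p_{j+1}=q_j\cos\theta_j,\quad q_{j+1}=q_j\sin\theta_j,\quad\omega_{j+1}=|q_j|,\quad\omega_{j+2}=\omega_{j+1}|\sin\theta_j|.\tag{5}$$

In particular, $|p_j|\ge\omega_j/\sqrt2$ and $\omega_{j+1}\le\omega_j/\sqrt2$ for $j\ge3$. Rotation $j$ moves its two diagonal entries apart, each by $|p_j\tan\theta_j|\le\omega_j$, and leaves them at distance at least $2|p_j|$.

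**Lemma 2.** *For every $A\in\mathbf S^3$ and $s\ge12$, the off-diagonal norm after $s$ sweeps is at most $2^{1-\mathrm{Fib}_{3s-35}}\,\mathrm{off}(A)$.*

*Proof.* We may assume $\omega_{37}>0$. The *gap* of a pair is the distance between its diagonal entries. Call a pair *settled at $j$* if its gap is at least $2\omega_j$ before every rotation $i\ge j$. It is then settled at all later times, and whenever it is the pivot,

$$|\sin\theta_i|\le\omega_i/(2\omega_j).\tag{6}$$

For $j\ge3$, the rotations from $j$ onwards change any gap by at most $2\sum_{i\ge j}\omega_i\le7\omega_j$. So a pair with gap at least $32\omega_j$ before rotation $j$ is settled at $j$.

The largest gap never decreases, and after rotation 3 it is at least $\omega_3\ge32\omega_{13}$. Hence some pair is settled at 13.

Suppose a pair is settled at $j$, and let $i\in[j+8,j+10]$ be a time when it is the pivot. By (6), $|\sin\theta_i|\le1/32$. After rotation $i+1$, the next pair in the ordering has gap at least $\omega_{i+1}\ge32\omega_{i+2}$. It is therefore settled at $i+2\le j+12$.

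Thus all three pairs are settled at 37. By (5) and (6), the numbers $a_j=\omega_j/(2\omega_{37})$ satisfy $a_{37},a_{38}\le1/2$ and $a_{j+2}\le a_{j+1}a_j$ for $j\ge37$. So $a_j\le2^{-\mathrm{Fib}_{j-36}}$. Take $j=3s+1$. $\square$

**Lemma 3.** *Let $B=\mathrm{diag}(0,1,-1)$ and $\|A-B\|\le\delta$, with $\delta$ below a small absolute constant. Apply $s\ge1$ sweeps and let $m=\mathrm{Fib}_{3s}$. Then, with absolute implied constants:*

*(i) the product of the rotations is $I+O(\mathrm{off}(A))$ and depends continuously on $A$;*

*(ii) the final off-diagonal norm is $O(|p_2p_3|)$, and $|q_{3s+1}|=O(\delta)|p_{3s+1}|$;*

*(iii) the final $(1,2)$ entry $p_{3s+1}$ has the sign of $p_2p_3$, and $|p_{3s+1}|\ge(\min(|p_2|,|p_3|)/3)^m$.*

*Proof.* Since $\sum\omega_j=O(\mathrm{off}(A))$, the diagonal stays within $O(\delta)$ of that of $B$. Hence $\tan\theta_j=(1+O(\delta))p_j/g_j$, where $g_j=1,1,-2$ for $j\equiv1,2,0\pmod3$. This gives (i). By (5),

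$$p_{j+2}=(1+O(\delta))\,p_jp_{j+1}/g_j\qquad(j\ge2).$$

Part (ii) follows from $\omega_{3s+1}\le\omega_4\le\sqrt2|p_4|$ and $q_{3s+1}=p_{3s+1}\tan\theta_{3s}$.

For (iii), we have $|p_{j+2}|/3\ge(|p_j|/3)(|p_{j+1}|/3)$, and induction gives the size bound. The entry $p_4$ has the sign of $p_2p_3$. Moreover $p_{j+3}$ has the sign of $p_jg_jg_{j+1}$, and $g_jg_{j+1}=1$ for $j=4,7,\dots$ $\square$

## B Proof of Theorem 1

In this section, implied constants are absolute. In particular they do not depend on $s$, $\gamma$ or $\alpha$. We choose $\alpha$ last, sufficiently small.

### B.1 Reduction to a scalar recursion

Put $\sigma=1/\gamma\ge\alpha^{-4m}$, and note that $m\ge2$. Multiply $X$ by $\sigma$ and $H$ by $\sigma^2$. Then change to the basis $e_1,(e_2+e_3)/\sqrt2,(e_2-e_3)/\sqrt2$. The algorithm commutes with these operations, and (3) becomes

$$H(X)=\|X\|_*+\tfrac12\,\mathrm{dist}^2(X,\sigma C+\mathbb RB),\qquad C=\begin{bmatrix}0&1&1\\1&0&\alpha\\1&\alpha&0\end{bmatrix},$$

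with $B$ as in Lemma 3. We have $\|X^*\|\le H^*\le\|\sigma C\|_*\le4\sigma$.

Start at $X_0=\sigma C+x_0B$. Set $x_k=\langle X_k,B\rangle/2$ and $u_k=x_k-x_{k-1}$. Then

$$Y_k=y_k(B+t_kC),\qquad y_k=x_{k-1}+\beta_ku_{k-1},\qquad t_k=\sigma/y_k.$$

Call the run *regular up to $k$* if $|y_i|\ge\sigma/(2\alpha)$, that is $|t_i|\le2\alpha$, for $1\le i\le k$. Let $U_0$ be the eigenvector matrix of $B+t_1C$ that is close to $I$. The factor $y_k$ does not affect the rotations, so we work with

$$A_k=U_k^T(B+t_kC)U_k,\qquad r_k=\mathrm{off}(A_k),\qquad c_k=\langle\mathrm{Off}(A_k),U_k^TCU_k\rangle=O(r_k).$$

We set $t_0=t_1$, so $r_0=0$.

**Lemma 4.** *On the set of $x_0$ for which the run is regular up to $k$, the quantities $U_k$, $x_k$ and $y_{k+1}$ are continuous in $x_0$. On this set,*

$$r_k=O\big((|t_k|+|t_{k-1}|+r_{k-1})^2\big),\qquad r_k\le\alpha,\qquad U_k=I+O(|t_k|+r_k),\tag{7}$$

$$u_k=\beta_ku_{k-1}-\mathrm{sgn}\,y_k+w_k,\qquad w_k=\tfrac12\sigma c_k-\tfrac12y_kr_k^2+O(t_k^2+r_k^2).\tag{8}$$

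*Proof.* Since $B$ has distinct diagonal entries, $\|U-I\|=O(\mathrm{off}(U^TBU))$ for orthogonal $U$ in a fixed neighborhood of $I$.

Argue by induction on $k$. The input $A_{k-1}+(t_k-t_{k-1})U_{k-1}^TCU_{k-1}$ is within $O(\alpha)$ of $B$. Lemma 3 gives continuity, the bounds on $r_k$, and $U_k=I+O(\alpha)$. Thus $U_k$ lies in the fixed neighborhood. Since $\mathrm{off}(U_k^TBU_k)\le r_k+3|t_k|$, the last bound in (7) holds with a constant independent of $k$.

Soft-thresholding gives $X_k=Y_k-E_k-U_k\mathrm{diag}(\nu)U_k^T$, where $|\nu_1|\le1$ and $\nu_2=-\nu_3=\mathrm{sgn}\,y_k$. Take the inner product with $B$. Then (8) follows from

$$\langle E_k,B\rangle=y_k(r_k^2-t_kc_k),\qquad\mathrm{diag}(U_k^TBU_k)=\mathrm{diag}(B)+O(\|U_k-I\|^2).\qquad\square$$

### B.2 Passing through zero

A *crossing* consists of a compact interval $J$, an index $\ell\ge\sigma^{10}$, a sign $\chi=\pm1$ and a speed $v\in[\sqrt\ell/3,\ell/4]$, such that:

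- **(C1)** for all $x_0\in J$, the run is regular up to $\ell$ and $|t_{\ell-1}|+r_{\ell-1}\le\ell^{-1/4}$;
- **(C2)** for all $x_0\in J$, $|\chi u_{\ell-1}-v|\le K_0$;
- **(C3)** the map $x_0\mapsto\chi t_\ell$ takes $J$ onto $[\ell^{-1/4},2\alpha]$.

Here $K_0$ is an absolute constant fixed in Section B.4. Note that $v\ge\sigma^5/3$, $\ell^{-1/4}\le\alpha^3$ and $|y_\ell|\le\sigma\ell^{1/4}=O(v/\sigma)$. Define the exit speed $V=\chi u_{\ell+1}$.

**Lemma 5.** *At a crossing, for all $x_0\in J$ the run is regular up to $\ell+1$, and*

$$\chi y_{\ell+1}=v+O(v/\sigma),\qquad V=v-\tfrac12|y_{\ell+1}|r_{\ell+1}^2+O(\sigma).\tag{9}$$

*The continuous function $V$ takes on $J$:*

*(a) a value $v+O(1)$;*

*(b) a value at most $v-\sigma$;*

*(c) if $\chi=+1$, a value at least $v+1/\alpha$.*

*Proof.* Write $t=t_\ell$. By (C1), (C3) and Lemma 4, $r_\ell=O(t^2)$ and $w_\ell=O(\sigma t^2)$. So $\chi u_\ell=v+O(\sigma)$, which gives the first part of (9). In turn $|t_{\ell+1}|\le\ell^{-1/4}$, and therefore $r_{\ell+1}=O(t^2)$. Since $1-\beta_k=3/(k+1)$,

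$$V=v+\chi(w_\ell+w_{\ell+1})+O(1).$$

This gives the second part of (9). Both parts use only $K_0\le\sigma$, so their constants do not depend on $K_0$. When $|t|=\ell^{-1/4}$, both $w_\ell$ and $w_{\ell+1}$ are $O(1)$, which proves (a).

Now let $\alpha/2\le|t|\le2\alpha$. For an input $A=B+O(\alpha)$ with $A_{23}=O(\alpha^2)$, the first two rotations give

$$p_2=A_{13}+O(\alpha^3),\qquad p_3=A_{23}+A_{12}A_{13}+O(\alpha^3).$$

At iteration $\ell$ the input is $B+tC+O(\alpha^3)$. Hence

$$p_2=t+O(\alpha^2),\qquad p_3=t(t+\alpha)+O(\alpha^3),\tag{10}$$

and $r_\ell=O(\alpha^3)$ by Lemma 3(ii).

Write $U_\ell=I+\Omega$, where $\Omega=O(\alpha)$ and $\Omega+\Omega^T=O(\alpha^2)$. The off-diagonal entries of $A_\ell$ give $(B_{ii}-B_{jj})\Omega_{ij}+tC_{ij}=O(\alpha^2)$. So $\Omega_{12}=t+O(\alpha^2)$ and $\Omega_{13}=-t+O(\alpha^2)$. It follows that

$$(U_\ell^TCU_\ell)_{23}=\alpha+\Omega_{12}+\Omega_{13}+O(\alpha^2)=\alpha+O(\alpha^2).$$

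The input at iteration $\ell+1$ is $A_\ell-tU_\ell^TCU_\ell+O(\alpha^3)$. Its $(1,2)$ and $(1,3)$ entries are $-t+O(\alpha^2)$, and its $(2,3)$ entry is $-\alpha t+O(\alpha^3)$. At that iteration, therefore,

$$p_2=-t+O(\alpha^2),\qquad p_3=t(t-\alpha)+O(\alpha^3).\tag{11}$$

When $|t|=2\alpha$, (11) and Lemma 3(iii) give $r_{\ell+1}\ge\alpha^{3m}\ge\sigma^{-3/4}$. Then $|y_{\ell+1}|r_{\ell+1}^2\ge\sigma^3$, and (9) proves (b).

Finally let $\chi=+1$. The entry $p_3$ in (11) is continuous in $x_0$. It is negative when $t=\alpha/2$ and positive when $t=2\alpha$. So it vanishes at some $x_0$ with $t\in[\alpha/2,2\alpha]$. At this point $r_{\ell+1}=0$ and $w_{\ell+1}=O(1)$.

At the same point, both entries in (10) are at least $\alpha^2/2$. Lemma 3 then gives $c_\ell=(2+O(\alpha))p_{3s+1}\ge r_\ell\ge\alpha^{3m}$. Also $y_\ell r_\ell^2=O(\alpha)\sigma r_\ell$. Thus

$$w_\ell\ge\sigma\alpha^{3m}/3-O(1)\ge\alpha^{-2}/3-O(1),$$

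which proves (c). $\square$

### B.3 The flight between two crossings

**Lemma 6.** *At a crossing, suppose $x_0\in J$ satisfies $|V-v|\le\sigma$. Put $T=\sqrt{\ell^2+4\ell V}$, and let $\ell^*$ be the first index after $\ell$ with $\chi y_{\ell^*}\le v/8$. Then, with constants independent of $K_0$:*

*(i) $\ell^*=T+O(1)$, and $\ell^*\le2\ell$;*

*(ii) $\chi u_{\ell^*-1}=-\ell V/T+O(1)$, and $|t_{\ell^*-1}|+r_{\ell^*-1}=O(\sigma/v)$;*

*(iii) $|y_k|\ge v^2/100$ for some $k\in(\ell,\ell^*)$;*

*(iv) if $\chi y_{\ell^*}=v/8$, then $\chi y_{\ell^*+1}\le-v/4$.*

*Proof.* We have $T\le3\ell/2$ and $1.6V\le T-\ell\le2V$. Consider any $k\in[\ell+1,\ell+3v]$ such that $\chi y_i\ge v/8$ for $\ell<i\le k$. For these indices $|t_i|\le8\sigma/v$, so the run is regular up to $k$.

By (9), $r_{\ell+1}^2=O(\sigma/v)$ and $w_{\ell+1}=O(\sigma)$. By (7), for indices up to $k$, we get $r_{\ell+2}=O(\sigma/v)$ and $r_i=O(\sigma^2/v^2)$ when $i\ge\ell+3$. We claim that

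$$\sum_{i=\ell+2}^k|w_i|\le1.\tag{12}$$

Suppose this holds with $k-1$ in place of $k$. Then $u_i=O(v)$ for $\ell<i<k$. Hence $y_{\ell+2}=O(v)$, and $y_i=O(v^2)$ for $\ell<i\le k$. By (8), $w_{\ell+2}=O(\sigma^2/v)$ and each later term is $O(\sigma^4/v^2)$. The sum is $O(\sigma^4/v)=O(1/\sigma)$, which proves (12) by induction.

Solving (8) with (4) and (12) gives

$$\chi u_k=\Big(\frac\ell k\Big)^3\Big(V+\frac\ell4\Big)-\frac k4+O(1)=\psi'(k)+O(1),\qquad\psi(z)=\frac{(z^2-\ell^2)(T^2-z^2)}{8z^2}.$$

The function $\psi$ is concave, $\psi''=O(1)$ on $[\ell,\infty)$, and $\psi(\ell+1)=V+O(1)$. Since $y_{i+1}-y_i=u_i+w_i+O(1)$, summation gives

$$\chi y_j=\psi(j)+O(j-\ell)+O(v/\sigma)\qquad(\ell<j\le k+1).$$

Now $|\psi(j)|\ge(j-\ell)|T-j|/8$. Take a large absolute constant $K_1$ and suppose $|T-j|\ge K_1$. The term $O(j-\ell)$ is then at most $|\psi(j)|/2$ in size. Also $|\psi(j)|\ge v/2$, using concavity when $j<T$. So $\chi y_j>v/8$ if $j\le T-K_1$, and $\chi y_j<0$ if $j\ge T+K_1$. This proves (i).

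Parts (ii) and (iv) follow from the estimates above and $\psi'(T)=-\ell V/T\le-2V/3$. For (iii), take the index nearest to $(\ell+T)/2$. $\square$

### B.4 An infinite sequence of crossings

**The first crossing** Take $\ell=\lceil\sigma^{10}\rceil$, $v=\ell/4$, $\chi=+1$ and $x_0\in[-\ell^2,-\ell^2/16]$. Suppose $k<\ell$ and $y_i\le-v/8$ for $i\le k$. Then $r_i=O(\sigma^2/v^2)$, and the argument for (12) gives $\sum_{i\le k}|w_i|\le1$. Therefore

$$u_k=k/4+O(1),\qquad y_{k+1}=x_0+k^2/8+O(k).$$

At $x_0=-\ell^2$ we have $y_k<-v/8$ for all $k\le\ell$. At $x_0=-\ell^2/16$ this fails for some $k<\ell$. Increase $x_0$ from $-\ell^2$ until $\max_{k<\ell}y_k$ first reaches $-v/8$, say at index $k$. Then $k\ge\ell/2$, so $y_{k+1}\ge v/4$. This forces $k+1=\ell$.

Thus $y_\ell$ has moved continuously from a negative value to at least $v/4$. Let $J$ be a subinterval that it maps onto $[\sigma/(2\alpha),\sigma\ell^{1/4}]$. This is a crossing when $K_0$ is large enough.

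**The next crossing** Given a crossing, let $\Lambda\ge16$ be a large absolute constant, with $11\Lambda\le1/\alpha$. By Lemma 5, there is a compact subinterval of $J$ that $V-v$ maps onto

$$[10\Lambda,11\Lambda]\ \text{ if }\chi=+1,\qquad[-2\Lambda,-\Lambda]\ \text{ if }\chi=-1,$$

with endpoints going to endpoints. Call its endpoints $a$ and $b$, where $V(a)=V(b)+\Lambda$. Since $dT/dV\ge1$, Lemma 6(i) gives $\ell^*(a)\ge\ell^*(b)+2$. Put $\ell'=\ell^*(a)-1$.

The condition "$\chi y_k>v/8$ for all $\ell<k<\ell'$" is open in $x_0$. It holds at $a$ and fails at $b$. Let $\xi$ be the first point from $a$ towards $b$ at which it fails. Applying Lemma 4 successively in $k$ shows that $y_k$ is continuous between $a$ and $\xi$, endpoints included, for all $k\le\ell'$.

At $\xi$ we have $\chi y_k\ge v/8$ for $\ell<k<\ell'$, with equality at $k=\ell^*(\xi)$. Lemma 6(iv) forces $\ell^*(\xi)+1=\ell'$ and $\chi y_{\ell'}\le-v/4$. At $a$ we have $\chi y_{\ell'}>0$. So there is a compact interval $J'$ strictly between $a$ and $\xi$ that $-\chi y_{\ell'}$ maps onto $[\sigma/(2\alpha),\sigma\ell'^{1/4}]$. On $J'$ we have $\ell^*=\ell'$. Put

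$$v'=\frac{\ell'^2-\ell^2}{4\ell'}=\frac{\ell V}T+O(1).$$

By Lemma 6, $(J',\ell',-\chi,v')$ satisfies (C1)–(C3) when $K_0$ is large enough, and $v'\le\ell'/4$. The constants in Lemma 6 do not depend on $K_0$ or $\Lambda$. We can therefore fix $K_0$, then $\Lambda$, then $\alpha$.

**The speed stays large** It remains to check the lower bound on $v'$. Put $P=\ell v$ and $P'=\ell'v'=\ell V+O(\ell)$. Then $P'-P$ lies in $[9\Lambda\ell,12\Lambda\ell]$ if $\chi=+1$, and in $[-3\Lambda\ell,0]$ if $\chi=-1$.

We show that $P^2\ge\ell^3$ at every crossing with $\chi=+1$. This holds at the first one. If it holds at a given one, then $P\le P'\le2P$ and $\ell'\le2\ell$. Hence $v'\ge\sqrt{\ell'}/3$, and the construction can be repeated. It produces $\ell''\le4\ell$ and $P''$ with $P+3\Lambda\ell\le P''\le2P$. Since $\ell''^2-\ell^2=4P'+4P''\le16P$,

$$\ell''^3-\ell^3\le\tfrac32\ell''(\ell''^2-\ell^2)\le96\ell P\le6\Lambda\ell P\le P''^2-P^2.$$

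So $P''^2\ge\ell''^3$, and the construction continues forever.

**Conclusion** Take $x_0$ in the intersection of the nested compact intervals. Its run is regular at all times. Two diagonal entries of $U_k^TY_kU_k$ have modulus $(1+O(\alpha))|y_k|$, so $\|X_k\|_*\ge|y_k|$. Consequently

$$H(X_k)-H^*\ge|y_k|-4\sigma\ge\sigma.$$

By Lemma 6(iii), every crossing is followed by an index $k\le2\ell$ with $|y_k|\ge\ell/900$. Finally, $\|X_0-X^*\|\le\sigma^{21}$. Undoing the scaling proves Theorem 1. $\square$

## C Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* This is the standard argument. Since $X_k=\mathrm{prox}_F(Z_k-\nabla G(Z_k)-E_k)$, every $X$ satisfies

$$H(X_k)\le H(X)+\tfrac12\|X-Z_k\|^2-\tfrac12\|X-X_k\|^2+\langle E_k,X-X_k\rangle.$$

Put $a_k=(k+1)/2$, $W_0=X_0$ and $W_k=X_{k-1}+a_k(X_k-X_{k-1})$. Then $Z_k=(1-1/a_k)X_{k-1}+W_{k-1}/a_k$. Define $D_0=R$ and

$$D_k^2=2a_k^2(H(X_k)-H^*)+\|W_k-X^*\|^2.$$

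Take $X=(1-1/a_k)X_{k-1}+X^*/a_k$ and use $a_k^2-a_k\le a_{k-1}^2$. This gives $D_k^2\le D_{k-1}^2+(k+1)\|E_k\|D_k$. Hence $D_k\le R_k$. Both claims follow, since $Z_{k+1}$ is a convex combination of $W_0,\dots,W_k$. $\square$

*Proof of Theorem 2.* Recall that $\mathrm{Fib}_{3s}=\Theta((2+\sqrt5)^s)$.

For the lower bound, apply Theorem 1 with $\gamma=\alpha^{4m}$. It gives $H(X_N)-H^*\ge\alpha^{164m}\|X_0-X^*\|^2$. The required guarantee therefore forces $\mathrm{Fib}_{3s}=\Omega(\log N)$.

For the upper bound, take the least $s\ge12$ with $\mathrm{Fib}_{3s-35}\ge5+2\log_2N$. By Lemma 2, $s$ sweeps multiply the off-diagonal norm by at most $\delta=1/(16N^2)$. We have $E_1=0$, and $I-\nabla G$ is nonexpansive, so

$$\|E_k\|\le\delta\big(\|E_{k-1}\|+\|Z_k-Z_{k-1}\|\big)\qquad(k\ge2).$$

Let $R=\|X_0-X^*\|$ and $2\le k\le N$. Suppose $\|E_i\|\le8\delta R$ for $i<k$. Then $R_{k-1}\le R+16\delta N^2R=2R$. Lemma 1 gives $\|Z_k-Z_{k-1}\|\le4R$, and hence $\|E_k\|\le8\delta R$. By induction $R_N\le2R$, and Lemma 1 finishes the proof. $\square$

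## D Proof of Theorem 3

We first take $n=3$ and $F=0$, so that $X_k=Y_k-E_k$. We design a scalar trajectory, realize it by Jacobi sweeps, and then construct $G$.

### D.1 A scalar trajectory

Put $S=R+\sum_{k\le N}k\epsilon_k$, $K=R/4$ and $\lambda=c_1S/N^2$, where $c_1\le1/32$ is an absolute constant fixed below. For small $c$ we have $\lambda\le K/8$. Let $\ell\le N$ be the largest even index with $\epsilon_\ell\ge10\lambda$, or $\ell=2$ if there is none.

Set $x_0=-2K$, $x_1=y_1=-K$, $x_2=y_2=0$ and $u_k=x_k-x_{k-1}$. For $k\ge3$ put

$$V_k=\beta_ku_{k-1}-\lambda,\qquad y_k=x_{k-1}+V_k.$$

There are three kinds of steps.

- **Push** ($k$ odd, $3\le k<\ell$). Set $\phi_{k-1}=\arcsin(3\epsilon_k/(2V_k))$, $\phi_k=\phi_{k-1}+\pi/6$ and $x_k=y_k+\frac34\epsilon_k\cos\phi_k$.
- **Reset** ($k$ even, $4\le k\le\ell$). Set $x_k=y_k$.
- **Coast** ($k>\ell$). Set $x_k=y_k$ if $|V_k|>\epsilon_k$. Otherwise allow either $x_k=y_k$ or $x_k=x_{k-1}$.

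The remaining angles, $\phi_1$ and $\phi_k$ for $k\ge\ell$, are zero. We claim that

$$V_k\ge(15+k/40)\,\epsilon_k\qquad(3\le k\le\ell).\tag{13}$$

At a push step, (13) gives $0<\phi_{k-1}\le0.101$ and $x_k-y_k\ge0.6\epsilon_k$. Assume (13) at earlier indices. Using (4), monotonicity of the tolerances and $\lambda\le\epsilon_k/10$, we get

$$\pi_kV_k\ge6K+\epsilon_k\Big(0.6\sum_{\substack{3\le i<k\\ i\text{ odd}}}\pi_i-0.1\sum_{3\le i\le k}\pi_i\Big)=6K+\epsilon_k\Big(\frac{k^4}{20}+O(k^3)\Big).$$

Subtracting $\pi_k(15+k/40)\epsilon_k$ leaves at least $6K-O(\epsilon_k)$. This is nonnegative for small $c$, which proves (13).

Let $\bar\ell=\max(\ell,3)$. Since $V_3\ge K/8>\epsilon_3$, we have $x_{\bar\ell}\ge K/8$. By (13), also $x_{\bar\ell}\ge\sum_{3\le k\le\ell}k\epsilon_k/40$. The other terms of $S$ are controlled by $\epsilon_1,\epsilon_2\le cR$, by $(\ell+1)\epsilon_{\ell+1}\le2\ell\epsilon_\ell$, and by $\epsilon_k<10\lambda$ for $k\ge\ell+2$. So $S\le O(x_{\bar\ell})+10c_1S$. Hence $x_{\bar\ell}\ge c_2S$, with $c_2>0$ absolute and independent of $c_1$.

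At coast steps, induction gives $u_k,V_k\ge-k\lambda$. Choose $c_1\le c_2/2$. Whichever options are taken,

$$x_k,\,y_k\ge c_2S-\lambda N^2\ge c_2S/2\qquad(\bar\ell<k\le N).$$

In particular,

$$y_k>0\quad(3\le k\le N),\qquad x_N\ge c_2S/2.\tag{14}$$

### D.2 Realization by Jacobi sweeps

In the rest of the proof, $O(\cdot)$ and $o(\cdot)$ refer to a parameter $\eta\to0^+$, with all other data fixed. Define

$$b(X)=\sqrt2\,(X_{12},X_{32}),\qquad e(\phi)=(\cos\phi,\sin\phi),\qquad e^\perp(\phi)=(-\sin\phi,\cos\phi).$$

Let $Q(\phi)$ have columns $(\cos\phi,0,\sin\phi)$, $(0,1,0)$ and $(-\sin\phi,0,\cos\phi)$. Put $\Gamma(\phi)=Q(\phi)\,\mathrm{diag}(1,0,-1)\,Q(\phi)^T$. Let $D$ have entries $D_{12}=D_{21}=1/\sqrt2$ and zeros elsewhere.

Define $\tau_{-1}=\tau_0=R/4$ and

$$(1+\mu)\tau_k=\tau_{k-1}+\beta_k(\tau_{k-1}-\tau_{k-2}).$$

Fix $\mu>0$ small enough that $\tau_0>\tau_1>\dots>\tau_N>0$. We prescribe

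$$X^*=\mathrm{diag}(0,\eta^{-2},0),\qquad X_0=X^*+x_0D+\tau_0I,\qquad Y_k=X^*+y_kD+\tau_kI+\eta\,\Gamma(\phi_k).$$

Then $\|X_0-X^*\|\le R$. We run warm-started Jacobi with the tolerance rule on the matrices $Y_k$, and show that $\langle X_k,D\rangle\to x_k$.

Say that a matrix $A$ has *type $(b,\theta)$* if

- $A_{22}=\eta^{-2}+O(1)$ and $b(A)=b+o(1)$; and
- its $\{1,3\}$ block equals that of $aI+\eta\Gamma(\theta)+o(\eta)$, for some $a=O(1)$.

Its off-diagonal norm then tends to $\|b\|$. The rotations $(1,2)$ and $(2,3)$ have angle $O(\eta^2)$ and change the $\{1,3\}$ block by $O(\eta^2)$. They preserve $\theta$ and set the first, respectively second, coordinate of $b$ to zero. If $|\theta|<\pi/4$, the rotation $(1,3)$ has angle $\theta+o(1)$. It replaces $b$ by its coordinates in the basis $e(\theta),e^\perp(\theta)$, and replaces $\theta$ by zero.

We maintain the following properties after iteration $k$:

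- $U_k=Q(\phi_k+o(1))+O(\eta^2)$;
- $U_k^TY_kU_k$ has a type with $\theta=0$, so that $b(E_k)$ has a limit $\rho_k$.

They hold for $k=1$ with $\rho_1=0$, because a single $(1,2)$ rotation $U_0=U_1$ diagonalizes $Y_1$.

For $k\ge2$, write the input as $U_{k-1}^TY_{k-1}U_{k-1}+U_{k-1}^T(Y_k-Y_{k-1})U_{k-1}$. Since $Y_k-Y_{k-1}=O(1)$, it has type $(b,\phi_k-\phi_{k-1})$. Here $b$ lists the coordinates of

$$d_k=\rho_{k-1}+(y_k-y_{k-1},0)$$

in the basis $e(\phi_{k-1}),e^\perp(\phi_{k-1})$. Our angles satisfy $|\phi_k-\phi_{k-1}|<\pi/4$. In the original coordinates, one sweep therefore leaves the limiting residual

$$\langle d_k,e^\perp(\phi_{k-1})\rangle\,\sin(\phi_k-\phi_{k-1})\,e(\phi_k),\tag{15}$$

and two sweeps leave zero. We now check the stopping test.

- **Step 2.** Here $d_2=(K,0)$ and $\phi_1=0$. One sweep is made, and $\rho_2=0$.
- **Push.** Here $d_k=(V_k,0)$ with $V_k>\epsilon_k$, and (15) equals $-\frac34\epsilon_ke(\phi_k)$. Exactly one sweep is made, and this vector is $\rho_k$.
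- **Reset.** Here $d_k=(V_k,-\frac34\epsilon_{k-1}\sin\phi_{k-1})$. We have $|\langle d_k,e^\perp(\phi_{k-1})\rangle|\ge V_k/2$ and $|\sin(\phi_k-\phi_{k-1})|\ge0.4$. So (15) has norm at least $3\epsilon_k$. Two sweeps are made, and $\rho_k=0$.
- **Coast.** Here $d_k=(V_k,0)$ and $\phi_k=\phi_{k-1}=0$. Pass to a subsequence of $\eta$ on which the initial test always has the same outcome. Either one sweep is made and $\rho_k=0$, or none is made, $|V_k|\le\epsilon_k$ and $\rho_k=d_k$. Select the matching option for $x_k$.

In every case the two properties persist, and $\langle X_k,D\rangle\to y_k-(\rho_k)_1=x_k$.

### D.3 Construction of $G$

Form $Z_k$ from these matrices $X_k$ and put $g_k=Z_k-Y_k$. The matrices $g_k$ are bounded, and $\mathrm{tr}\,g_k=3\mu\tau_k$. Moreover $\langle g_k,D\rangle$ tends to $-K$ for $k=1,2$, and to $\lambda$ for $k\ge3$. By (14), this limit is a subgradient at $y_k$ of the function $y\mapsto\max(\lambda y,-Ky)$. Define

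$$h_k=\max(\lambda y_k,-Ky_k)+\tfrac32\mu\tau_k^2,\qquad L_k(X)=h_k+\langle g_k,X-Y_k\rangle.$$

The subgradient inequality gives

$$\lim_{\eta\to0}\big(h_j-L_k(Y_j)\big)\ge\tfrac32\mu(\tau_j-\tau_k)^2,\qquad\lim_{\eta\to0}L_k(X^*)\le-\tfrac32\mu\tau_k^2.$$

The $\tau_k$ are distinct and positive. For small $\eta$, the convex function

$$h(X)=\max\{0,\ \lambda\langle X,D\rangle,\ L_1(X),\dots,L_N(X)\}$$

therefore satisfies $h(X^*)=0$ and $h(Y_k)=L_k(Y_k)$. Thus $g_k\in\partial h(Y_k)$, which means $Y_k=\mathrm{prox}_h(Z_k)$.

Let $G(X)=\min_W\{h(W)+\frac12\|W-X\|^2\}$. This function is convex with 1-Lipschitz gradient, and $Z_k-\nabla G(Z_k)=\mathrm{prox}_h(Z_k)=Y_k$. So our matrices are exactly the iterates of the algorithm for $G$.

The minimum of $G$ is $G(X^*)=0$. Since $h(X)\ge\lambda\langle X,D\rangle$, we have $G(X)\ge\lambda\langle X,D\rangle-\lambda^2/2$. By (14) and $\lambda\le c_2S/18$, for small $\eta$,

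$$G(X_N)\ge\frac{\lambda c_2S}4=\frac{c_1c_2}4\cdot\frac{S^2}{N^2}.$$

### D.4 Larger dimensions and other functions $F$

For $n>3$, pad $X_0$ with zeros, pad $U_0$ with an identity block, and add to $G$ half the sum of squares of the new entries. Every new pivot entry stays zero, so the run is unchanged.

Finally, choose $\kappa$ so that $X^*+\kappa I$ and all the matrices $Y_k+\kappa I$ are positive definite, and start at $X_0+\kappa I$. For the indicator of the positive semidefinite cone, use the smooth term $G(X-\kappa I)$. For $F=\gamma\|\cdot\|_*$, use $G(X-\kappa I)-\gamma\,\mathrm{tr}X$.

In both cases the Jacobi inputs change only by multiples of $I$, and the iterates are $X_k+\kappa I$. The new objective is at least $G(X-\kappa I)$, with equality on positive semidefinite matrices. So $X^*+\kappa I$ is a minimizer, and the error at iteration $N$ is unchanged. $\square$
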